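# A Sharp Threshold for Causal Effect Identification under Many Unknown Changes and Arbitrary Invariant Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an invariant linear treatment effect from heterogeneous environments under latent confounding. Kivva, Akbari, Salehkaleybar and Kiyavash (2025) treated one confounder and one unknown change. We allow an unknown number of confounders and any number of unknown changes. For almost all coefficients, we give an explicit threshold $s^*$ on the number of permitted changes. Below it the effect is identifiable, and from it onwards we list the remaining candidates exactly. If an arbitrary invariant confounding term is added, which may be nonlinear and have no moments, the threshold drops by at most one. We also recover the effect from a single cumulant order that does not depend on the number of confounders. For one confounder and one changing coefficient, we give a necessary and sufficient condition for identifiability, with no moment or genericity assumptions. Finally, we show that three environments can identify the effect when no two of them do, which answers a question of Kivva et al.

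## 1 Introduction

When a treatment $T$ and an outcome $Y$ have unobserved common causes, their joint distribution does not in general determine the causal effect $\beta$. Data from several environments can help, because $\beta$ may stay fixed while other mechanisms change. However, one rarely knows which mechanisms changed, or how many confounders there are.

Kivva et al. [2025, Theorem 3.1] consider two environments and one latent confounder, which acts on $T$ with coefficient $\alpha$ and on $Y$ with coefficient $\gamma$. Exactly one unknown parameter changes. Under moment and non-Gaussianity assumptions, they identify $\beta$ if the change is in $\gamma$ or, for almost all coefficients, in $\alpha$. Two candidates remain if the change is in the noise of the treatment or of the confounder. They leave open whether several environments can identify $\beta$ when all pairwise comparisons fail.

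In this paper we determine how many unknown changes can be tolerated. Our contributions are the following.

- For any number of independent confounders and generic coefficients, we find the exact identified set under every bound on the number of changes (Theorem 1(a)). The number of confounders need not be known or bounded.
- We show that arbitrary additional invariant confounding lowers the threshold by at most one (Theorem 1(b)). In this model a single environment is compatible with every value of the effect.
- In the model of Kivva et al., we characterize identifiability under a coefficient change for all noise distributions and all nonzero coefficients (Theorem 2). We answer their question affirmatively (Theorem 2(b) and Proposition 3).
- We give a procedure that recovers $\beta$ without being told what changed (Theorem 4).

## 2 Preliminaries

### 2.1 Notation

In environment $i\in\{1,\dots,n\}$, the data follow the structural causal model

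$$
\begin{cases}
U_j^{(i)} := \epsilon_j^{(i)}, \qquad j=1,\dots,m,\\[2pt]
T^{(i)} := \sum_j \alpha_j^{(i)}U_j^{(i)} + W_t + \epsilon_t^{(i)},\\[2pt]
Y^{(i)} := \beta T^{(i)} + \sum_j \gamma_j^{(i)}U_j^{(i)} + W_y + \epsilon_y^{(i)}.
\end{cases}\tag{1}
$$

Only $(T^{(i)},Y^{(i)})$ is observed. The noises and the *background* vector $W=(W_t,W_y)$ are jointly independent. The distribution of $W$ is the same in all environments and is otherwise arbitrary. For example, $W_t$ and $W_y$ may be nonlinear functions of infinitely many further latent variables that depend on one another.

We call $U_1,\dots,U_m,\epsilon_t,\epsilon_y$ the *sources*, and we call the $n$ models together a *family*. Let $\mathcal F$ be the set of parameters among $\alpha_j,\gamma_j,\epsilon_j,\epsilon_t,\epsilon_y$ that are not the same in all environments. Noise distributions are compared up to translation, so mean shifts are always allowed and never counted. For centered noises, this is the convention of Kivva et al.

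We write $\kappa_k$ for the $k$-th cumulant. Constants count as Gaussian.

### 2.2 Identifiability from multi-domain observations

We use three classes of families.

- $\mathcal B$ contains all families of the form (1), with any $m$. Coefficients may vanish and noises may be constant.
- $\mathcal L$ contains those with $W=0$ and with $\epsilon_t$ non-Gaussian in every environment, again with any $m$.
- $\mathcal O$ contains those with $W=0$, $m=1$, and nonconstant $\epsilon_1$ and $\epsilon_t$. This is the model of Kivva et al. without their moment assumptions.

**Definition 1 (Identifiability).** A *competitor* is a family that has the same observed distribution as the true family in every environment. For a class $\mathcal C$, let $c_{\mathcal C}(b)$ be the smallest number of changes $|\tilde{\mathcal F}|$ of a competitor in $\mathcal C$ with effect $b$, or $\infty$ if there is none. The *identified set* under a budget of $s$ changes is

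$$I_{\mathcal C}(s)=\{b\in\mathbb R: c_{\mathcal C}(b)\le s\}.$$

For $s\ge|\mathcal F|$, the effect is *identifiable* if $I_{\mathcal C}(s)=\{\beta\}$.

The following assumptions concern the true family only. They are never imposed on competitors. The first is in force throughout, and the second is needed only for Theorem 1.

**Assumption 1.** All coefficients $\alpha_j^{(i)}$ and $\gamma_j^{(i)}$ are nonzero.

**Assumption 2 (Changes are visible at high orders).** If $\alpha_j$ or $\gamma_j$ is in $\mathcal F$, then $\epsilon_j$ is non-Gaussian and has finite moments of all orders in every environment. If a noise is in $\mathcal F$, then it has finite moments of all orders, and its cumulants in any two environments differ at infinitely many orders.

Nothing is assumed about $W$ or about the distributions of sources that no change affects.

## 3 Main result

Let $m_\alpha$ be the number of confounders for which $\alpha_j$ changes while $\gamma_j$ and $\epsilon_j$ do not. Let $m_3$ be the number for which all three change. Define

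$$s^*=|\mathcal F|+m_\alpha-m_3 .$$

Let $Q$ be the set of $j$ such that $\alpha_j,\gamma_j\notin\mathcal F$ and $\epsilon_j$ is non-Gaussian in every environment.

The *free coefficients* consist of one value for each $\alpha_j$ or $\gamma_j$ outside $\mathcal F$, and $n$ values for each one in $\mathcal F$. "Almost all" refers to Lebesgue measure on these values.

**Theorem 1.** *Fix $n\ge2$, $m$, $\beta$, $\mathcal F$, and the distributions of the noises and of $W$, subject to Assumption 2. For almost all free coefficients, the following hold.*

*(a) Suppose the true family is in $\mathcal L$. Then $c_{\mathcal L}(b)=s^*$ if $b=\beta+\gamma_j/\alpha_j$ for some $j\in Q$, and $c_{\mathcal L}(b)=\infty$ for every other $b\neq\beta$.*

*(b) There is a finite set $E\subset\mathbb R\setminus\{\beta\}$ such that $c_{\mathcal B}(b)=s^*-1$ for $b\in E$, and $c_{\mathcal B}(b)=s^*$ for every other $b\ne\beta$. The set $E$ is empty if $n\ge3$ and at most one source changes only through its noise.*

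For $s\ge|\mathcal F|$, the identified sets are therefore as follows.

| Budget | $I_{\mathcal L}(s)$ | $I_{\mathcal B}(s)$ |
|---|---|---|
| $s\le s^*-2$ | $\{\beta\}$ | $\{\beta\}$ |
| $s=s^*-1$ | $\{\beta\}$ | $\{\beta\}\cup E$ |
| $s\ge s^*$ | $\{\beta\}\cup\{\beta+\gamma_j/\alpha_j:j\in Q\}$ | $\mathbb R$ |

Consider first $s=|\mathcal F|=1$ with non-Gaussian noises. Part (a) leaves one candidate if some $\alpha_j$ changes, $m$ candidates if some $\gamma_j$ changes, and $m+1$ candidates if a noise changes. For $m=1$ these are the counts of Kivva et al.

At the other extreme, suppose $m_\alpha\ge2$, $m_3=0$ and $s=|\mathcal F|$. Then two environments identify $\beta$ under arbitrary background confounding, however many other parameters change.

The budget need not be known. Absorbing $\alpha_j^{(i)}$ into $\epsilon_j^{(i)}$ for the confounders with three changes shows that $c(\beta)\le|\mathcal F|-m_3$. Hence every explanation of the data with the fewest changes has the true effect, provided $m_\alpha\ge1$ in $\mathcal L$ or $m_\alpha\ge2$ in $\mathcal B$.

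The upper bounds on $c$ come from a reparametrization, given in Section 3.4. The lower bounds are harder, because a competitor may split, merge and relabel sources, or add sources whose changes cancel. We show that each change it saves corresponds to a tree of sources whose cumulants satisfy an identity. An algebraic argument then shows that a false effect supports at most one such tree, beyond those available for every effect. All remaining proofs are in Appendix A.

### 3.1 The case of a single confounder

For $m=1$ we drop the index $j$ and write $\epsilon_u$ for the noise of the confounder.

**Theorem 2.** *Let the true family be in $\mathcal O$, with $|\mathcal F|=1$, and put $I=I_{\mathcal O}(1)$.*

*(a) Let $n=2$ and $\mathcal F\subset\{\alpha,\gamma\}$. Then $I=\{\beta\}$ if and only if one of $\epsilon_u,\epsilon_t$ is non-Gaussian or the changing coefficient only reverses its sign. Otherwise,*

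- *if $\mathcal F=\{\alpha\}$, then $I=\{\beta,\ \beta+2\gamma/(\alpha^{(1)}+\alpha^{(2)})\}$;*
- *if $\mathcal F=\{\gamma\}$, then $I$ contains an interval.*

*(b) If $\mathcal F\subset\{\alpha,\gamma\}$ and the changing coefficient takes at least three values, then $I=\{\beta\}$ for all noise distributions.*

*(c) Let $n=2$ and $\mathcal F\subset\{\epsilon_u,\epsilon_t\}$. Then $I\supset\{\beta,\beta+\gamma/\alpha\}$, with equality if the unchanged one of these two noises is non-Gaussian.*

Kivva et al. assume that all noises have moments of every order and are determined by them. They also require a non-Gaussian $\epsilon_t$ when $\gamma$ changes, and a non-Gaussian $\epsilon_u$ and generic coefficients when $\alpha$ changes. Part (a) replaces these hypotheses by the exact condition. Part (c) is their two-candidate result without moment assumptions.

Parts (a) and (b) also answer their question within their own model. With Gaussian noises and $\alpha^{(i)}=i$ for $i=1,2,3$, every pair of environments leaves two candidates, while the three together identify $\beta$.

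### 3.2 The case of unrestricted changes

Without a budget, the number of environments that must be examined jointly grows with $m$. Put

$$S^{(i)}=\{\beta\}\cup\{\beta+\gamma_j^{(i)}/\alpha_j^{(i)}:\epsilon_j^{(i)}\text{ is non-Gaussian}\}.$$

This is the single-environment candidate set known from Hoyer et al. [2008] and Salehkaleybar et al. [2020]. The next statement is a simple consequence of that description.

**Proposition 3.** *For a true family in $\mathcal L$, we have $c_{\mathcal L}(b)<\infty$ if and only if $b\in\bigcap_iS^{(i)}$. If this intersection is $\{\beta\}$, then at most $m+1$ of the environments already give $\{\beta\}$. The number $m+1$ cannot be reduced.*

### 3.3 Recovering the effect by a vote

**Algorithm 1.** *Input:* the observed distributions in two environments, and an order $k$.

1. Compute the binary form $\Delta_k(\xi)=\kappa_k(\xi_1T^{(1)}+\xi_2Y^{(1)})-\kappa_k(\xi_1T^{(2)}+\xi_2Y^{(2)})$.
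2. Write $\Delta_k(\xi)=\sum_v\pm(q_v\cdot\xi)^k$ with the fewest vectors $q_v\in\mathbb R^2$.
3. For each unordered pair $v\ne w$, list the slopes of $q_v+q_w$ and $q_v-q_w$, omitting vertical vectors.
4. Return the slope that occurs more than once.

Step 2 is the classical decomposition of Sylvester and Prony.

**Theorem 4.** *Let $n=2$, $m_\alpha\ge2$ and $k\ge4|\mathcal F|-1$, and let $W$ and the noises have finite $k$-th moments. Suppose that $\kappa_k(\epsilon_j^{(i)})\neq0$ for $i=1,2$ whenever $\alpha_j$ or $\gamma_j$ changes. Suppose also that $\kappa_k$ changes for each source that changes only through its noise. Then, for almost all free coefficients, $\beta$ is the only repeated slope.*

The procedure needs only an upper bound on $|\mathcal F|$. It does rely on the promise that $m_\alpha\ge2$ and that the coefficients are generic. Definition 1 makes no such promise about competitors, so there is no conflict with the next section.

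### 3.4 Non-identifiability

The following construction builds on the exchange of sources in Salehkaleybar et al. [2020], which Kivva et al. also use.

**Proposition 5.** *We have $c_{\mathcal B}(b)\le s^*$ for every $b$. If the true family is in $\mathcal L$ and $j\in Q$, then $c_{\mathcal L}(\beta+\gamma_j/\alpha_j)\le s^*$.*

*Proof.* Write $b=\beta+z$. In every environment,

$$Y=bT+\sum_j(\gamma_j-z\alpha_j)U_j-z\epsilon_t+(W_y-zW_t)+\epsilon_y .\tag{2}$$

Regard $\epsilon_t$ as a new confounder with coefficients $(1,-z)$, set the treatment noise to zero, and take $(W_t,W_y-zW_t)$ as the background. This is a competitor with effect $b$.

If $\alpha_j\notin\mathcal F$, confounder $j$ has as many changes as before. If $\alpha_j\in\mathcal F$, absorb $\alpha_j^{(i)}$ into $\epsilon_j^{(i)}$. The coefficient on $T$ becomes $1$, so the confounder now has at most two changes. The total is at most $|\mathcal F|+m_\alpha-m_3$.

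If $z=\gamma_j/\alpha_j$ with $\alpha_j,\gamma_j\notin\mathcal F$, then $U_j$ is absent from (2), and $\alpha_jU_j$ can serve as the treatment noise. The competitor then has $m$ confounders. It lies in $\mathcal L$ if $W=0$ and $j\in Q$. ∎

**Remark 1 (The loss of one change can occur).** Let $n=2$ and $\mathcal F=\{\alpha_1\}$, so that $s^*=2$, and let $\epsilon_1$ be symmetric. In environment 2 we may replace $(\alpha_1^{(2)},\gamma_1)$ by its negative. For $z=2\gamma_1/(\alpha_1^{(1)}+\alpha_1^{(2)})$, the coefficient of $U_1$ in (2) is then invariant. Hence $\beta+z\in E$.

**Remark 2 (Genericity is needed).** Let two confounders have the same invariant distribution. Let their coefficients $(\alpha_j,\gamma_j)$ move from $(2,1)$ to $(5,1)$ and from $(6,2)$ to $(3,2)$, so that $s^*=4$. Exchange their labels in environment 2 and take $z=1$ in (2). Both coefficients on $Y$ become invariant, so $c_{\mathcal B}(\beta+1)\le2$.

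## 4 Related Work

Two lines of research are relevant besides Kivva et al. [2025], which is the closest work.

The first uses non-Gaussianity within one environment. With finitely many independent non-Gaussian sources, overcomplete independent component analysis determines the effect up to a finite set [Hoyer et al., 2008, Salehkaleybar et al., 2020]. Cumulants recover this set at an order that grows with the number of confounders [Schkoda et al., 2024, Nath and Yuan, 2026]. These results do not count the changes that a candidate requires. They also do not apply to $\mathcal B$, where one environment excludes no value.

The second line uses several environments and specifies how they may differ. Saengkyongam et al. [2022] exploit the full independence of a valid instrument. BackShift [Rothenhäusler et al., 2015] cancels invariant confounding by subtracting covariances, with fixed coefficients and uncorrelated shifts. Xu et al. [2026] assume that the variation across domains identifies the noise vector. Schur et al. [2026] let the outcome mechanism vary, and require that differences of conditional means determine the confounding bias. They allow vector treatments, but note that their method generally cannot handle invariant confounding. In our setting the environment may affect the treatment, the outcome and the confounders at once, at unknown places.

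Several of our ideas have precedents. Sparse mechanism shifts were used for causal discovery by Perry et al. [2022]. Subtracting cumulants to remove a shared component appears in Ge and Zou [2016] and Wang et al. [2024]. Our budget and vote resemble the rules for invalid instruments of Kang et al. [2016] and Guo et al. [2018]. Those rules need several observed instruments, whereas our votes are extracted from one binary environment label. Lemma 3 below is a form of the known linear independence of high powers [Newman and Slater, 1979].

## 5 Conclusion

For generic coefficients, an explicit count determines how many unknown changes are compatible with identifying a linear treatment effect. The count does not depend on the number of unaffected confounders, and arbitrary invariant confounding moves it by at most one. For a single confounder and a changing coefficient, we obtained an exact criterion for all noise distributions.

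All our results concern population distributions, and we have not studied finite-sample behavior. Two further questions remain open: an exact description of $E$ in general, and the threshold for many confounders when Assumption 2 fails.

## References

- R. Ge and J. Zou. Rich component analysis. *ICML*, 2016.
- Z. Guo, H. Kang, T. T. Cai and D. S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B*, 2018.
- P. O. Hoyer, S. Shimizu, A. J. Kerminen and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning*, 2008.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- H. Kang, A. Zhang, T. T. Cai and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 2016.
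- Y. Kivva, S. Akbari, S. Salehkaleybar and N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. *UAI*, 2025. arXiv:2506.11756.
- S. Lang. *Algebra*, 3rd edition. Springer, 2002.
- E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.
- A. Nath and M. Yuan. Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.
- D. J. Newman and M. Slater. Waring's problem for the ring of polynomials. *J. Number Theory*, 1979.
- R. Perry, J. von Kügelgen and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.
- D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. BackShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.
- S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. *ICML*, 2022.
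- S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
- D. Schkoda, E. Robeva and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. Preprint, 2024.
- F. Schur, L. Kühne, J. von Kügelgen and J. Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.
- K. Wang, A. Maraj and A. Seigal. Contrastive independent component analysis. arXiv:2407.02357, 2024.
- D. Xu, A. Hyvärinen and S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.

## A Proofs

### A.1 Common tools

We work with $(T,Y-\beta T)$, which is an invertible linear function of $(T,Y)$. A competitor has effect $\beta+z$, and its parameters carry tildes. Apart from the background, this vector is a sum of sources, each multiplied by a *direction*:

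| | Confounder $j$ | Treatment noise | Outcome noise |
|---|---|---|---|
| True family | $(\alpha_j,\gamma_j)$ | $(1,0)$ | $(0,1)$ |
| Competitor | $(\tilde\alpha_j,\tilde\gamma_j+z\tilde\alpha_j)$ | $(1,z)$ | $(0,1)$ |

The linear forms $A(x,y)=x$ and $C(x,y)=y-zx$ return $\tilde\alpha_j$ and $\tilde\gamma_j$ from a competitor's direction.

Let $\psi_Z$ be the continuous logarithm of the characteristic function of $Z$ near $0$, with $\psi_Z(0)=0$. A source $Z$ with direction $p$ contributes $\psi_Z(p\cdot\xi)$ to the log characteristic function of the observed vector. We call this a term *along the line* $\mathbb Rp$.

Let $\Delta$ be the difference of the observed log characteristic functions in environments 1 and 2. We write $\equiv$ for equality near $0$ up to a linear function. Up to $\equiv$, the background and all unaffected sources cancel from $\Delta$.

We use two classical theorems [Lukacs, 1970].

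- *Marcinkiewicz.* If $\psi_Z$ is a polynomial near $0$, or if $Z$ has all moments and only finitely many nonzero cumulants, then $Z$ is Gaussian.
- *Cramér.* If a sum of independent variables is Gaussian, so is each summand.

The next lemma is also classical [Kagan et al., 1973].

**Lemma 1.** *Let $p_1,\dots,p_q\in\mathbb R^2$ span distinct lines, and let $h_1,\dots,h_q$ be continuous. If $\sum_lh_l(p_l\cdot\xi)$ is a polynomial of degree at most $d$ near $0$, then each $h_l$ is a polynomial of degree at most $\max(d,q-2)$ near $0$. Consequently, two models with $W=0$ and the same observed distribution have non-Gaussian sources along the same lines.*

*Proof.* Fix $l$. For each $l'\neq l$, differentiate once orthogonally to $p_{l'}$, in the sense of distributions. This leaves a nonzero multiple of $h_l^{(q-1)}(p_l\cdot\xi)$. It equals a polynomial of degree at most $d-q+1$, which is zero if that number is negative. This proves the first claim.

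For the second, group the terms of each model by line. By the two theorems above, the total term along a line is a polynomial exactly when all sources along it are Gaussian. Apply the first claim to the difference of the two expansions. ∎

### A.2 Proof of Theorem 2

**Part (a).** The directions $p^{(i)}=(\alpha^{(i)},\gamma^{(i)})$ are linearly independent, and

$$\Delta\equiv\psi_U(p^{(1)}\cdot\xi)-\psi_U(p^{(2)}\cdot\xi).$$

Take a competitor in $\mathcal O$ with at most one change. Its expansion of $\Delta$ involves at most two lines, and two only if a coefficient changes.

*Case 1: $U$ is non-Gaussian.* By Lemma 1, the competitor changes a coefficient, $\tilde U$ is non-Gaussian, and its two directions span the same two lines as $p^{(1)},p^{(2)}$. In environment 1 no true source lies along $p^{(2)}$. Hence $\tilde p^{(i)}$ is parallel to $p^{(i)}$ for each $i$.

Lemma 1 with two lines now gives $\psi_{\tilde U}(\tilde p^{(1)}\cdot\xi)\equiv\psi_U(p^{(1)}\cdot\xi)$. Cancelling this term in environment 1 leaves

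$$\psi_{\epsilon_t}(\xi_1)+(\psi_{\epsilon_y}-\psi_{\tilde\epsilon_y})(\xi_2)-\psi_{\tilde\epsilon_t}(\xi_1+z\xi_2)\equiv0 .$$

If $z\neq0$, Lemma 1 with three lines makes $\psi_{\tilde\epsilon_t}$ linear. Then $\tilde\epsilon_t$ is constant, which is excluded. So $z=0$.

*Case 2: $U$ is Gaussian.* Shifts are free and a common rescaling of $U$ is harmless, so let $U$ be standard Gaussian. Put $\bar p=(p^{(1)}+p^{(2)})/2$ and $d=(p^{(1)}-p^{(2)})/2$. Then

$$\Delta\equiv-2(\bar p\cdot\xi)(d\cdot\xi).$$

This quadratic form has rank two, so it is not a term along one line. Thus the competitor changes a coefficient and has linearly independent directions. By Lemma 1, $\tilde U$ is Gaussian, and we standardize it too. Unique factorization of the form gives, for some $c\ne0$,

$$(\tilde{\bar p},\tilde d)=(c\bar p,\ d/c)\quad\text{or}\quad(\tilde{\bar p},\tilde d)=(cd,\ \bar p/c).\tag{3}$$

Moreover, $\tilde d$ is parallel to $(1,z)$ if $\tilde\alpha$ changes, and vertical if $\tilde\gamma$ changes.

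If $\epsilon_t$ is non-Gaussian, the competitor needs a non-Gaussian source along $(1,0)$. This can only be $\tilde\epsilon_t$, so $z=0$.

It remains to treat a Gaussian $\epsilon_t$, with variance $\sigma^2>0$. A sign reversal of $\alpha$ becomes a sign reversal of $\gamma$ on replacing $U$ by $-U$ in environment 2. The following two subcases are therefore exhaustive.

*Subcase 2a: $\alpha$ changes, with $\bar p=(\bar\alpha,\gamma)$, $d=(\delta,0)$ and $\bar\alpha\ne0$.* Neither vector is vertical. By (3), the competitor changes $\tilde\alpha$, and $z\in\{0,\gamma/\bar\alpha\}$.

To attain $z=\gamma/\bar\alpha$, put $\rho=(\delta^2+\sigma^2)^{1/2}$ and $e=(1,0)$. Take

$$\tilde{\bar p}=\rho e,\qquad \tilde d=(\delta/\rho)\bar p,\qquad \tilde\epsilon_t\sim N(0,\bar\alpha^2\sigma^2/\rho^2),\qquad\tilde\epsilon_y=\epsilon_y .$$

In both families, the confounder and the treatment noise together contribute a Gaussian vector with covariance $\bar p\bar p^\top+\rho^2ee^\top\pm\delta(\bar pe^\top+e\bar p^\top)$. The sign is given by the environment. So this family is a competitor.

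*Subcase 2b: $\gamma$ changes, with $\bar p=(\alpha,\bar\gamma)$ and $d=(0,\delta)$.* If the competitor changes $\tilde\alpha$, then (3) gives $z=\bar\gamma/\alpha$. If it changes $\tilde\gamma$, the first alternative in (3) holds. By Lemma 1, $\tilde\epsilon_t$ is Gaussian, say with variance $\tilde\sigma^2>0$. Comparing the coefficients of $\xi_1^2$ and $\xi_1\xi_2$ in environment 1 gives

$$\tilde\sigma^2=\sigma^2+(1-c^2)\alpha^2,\qquad z\tilde\sigma^2=(1-c^2)\alpha\bar\gamma.\tag{4}$$

For a sign reversal we have $\bar\gamma=0$, so $z=0$ for both kinds of competitor.

If $\bar\gamma\neq0$, take $c$ near $1$ and define a family by (4) and the first alternative in (3). In both environments, the covariance contributed by its confounder and treatment noise matches the true one except in the $(2,2)$ entry. That entry falls short by

$$\omega=(1-c^2)\left[\bar\gamma^2\sigma^2/\tilde\sigma^2-\delta^2/c^2\right].$$

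At $c=1$ the bracket equals $\gamma^{(1)}\gamma^{(2)}\ne0$. So $\omega>0$ for $c$ in an interval on one side of $1$. Adding an independent $N(0,\omega)$ variable to $\epsilon_y$ then gives a competitor. By (4), $z$ ranges over an interval.

**Part (b).** Let the coefficient take distinct values in environments 1, 2 and 3. By (a), we may assume that $U$ and $\epsilon_t$ are Gaussian.

If $\alpha$ changes and $z\ne0$, part (a) gives $z(\alpha^{(1)}+\alpha^{(2)})=2\gamma=z(\alpha^{(1)}+\alpha^{(3)})$, which is impossible.

If $\gamma$ changes, the pairs $\{1,2\}$ and $\{1,3\}$ have different values of $\bar\gamma$. So $z=\bar\gamma/\alpha$ cannot hold for both, and the competitor changes $\tilde\gamma$. Then $c=\tilde\alpha/\alpha$ is the same for both pairs, and (4) forces $c^2=1$ and $z=0$.

**Part (c).** The inclusion follows from the last paragraph of the proof of Proposition 5.

For equality, let $\ell$ be the line of the changing source and $\ell'$ that of the unchanged non-Gaussian one. By Lemma 1, a competitor has a source along $\ell'$ in both environments. We claim that it also has one along $\ell$ in some environment.

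If the changing source is non-Gaussian in some environment, this is again Lemma 1. Otherwise $\Delta$ is, up to $\equiv$, a nonzero quadratic form of rank one along $\ell$. A coefficient change with linearly independent directions would give rank two, by Lemma 1. So the competitor's expansion of $\Delta$ lies along one line, which must be $\ell$.

The lines $\ell$ and $\ell'$ are distinct and not vertical. In that environment they are therefore the lines of $\tilde U$ and $\tilde\epsilon_t$, in some order. Hence $z\in\{0,\gamma/\alpha\}$. ∎

### A.3 Proof of Proposition 3

A competitor in $\mathcal L$ has a non-Gaussian source along $(1,z)$ in every environment. By Lemma 1, $\beta+z\in\bigcap_iS^{(i)}$. For the converse, apply the exchange in Proposition 5 separately in each environment.

The set $S^{(1)}$ has at most $m$ false values, and each is removed by one further environment. For sharpness, take $m+1$ environments with non-Gaussian noises. Let the ratios $\gamma_j^{(i)}/\alpha_j^{(i)}$ run through $\{1,\dots,m+1\}\setminus\{i\}$. The full intersection is $\{\beta\}$, but $\beta+i$ survives if environment $i$ is omitted. ∎

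### A.4 Vertices, and the proof of Theorem 4

Fix two environments, labelled 1 and 2. We attach *vertices* to the affected sources of the true family.

- A confounder with a coefficient in $\mathcal F$ has two vertices $(j,1)$ and $(j,2)$. Their directions are $(\alpha_j^{(i)},\gamma_j^{(i)})$, and their functions are $h_{(j,1)}=\psi_{\epsilon_j^{(1)}}$ and $h_{(j,2)}=-\psi_{\epsilon_j^{(2)}}$.
- A source that changes only through its noise $\epsilon$ has one vertex. It has the direction of that source and the function $\psi_{\epsilon^{(1)}}-\psi_{\epsilon^{(2)}}$.

The vertices of $\epsilon_t$ and $\epsilon_y$, if present, are called $t$ and $y$. The others are *confounder vertices*. Writing $p_v=(\alpha_v,\gamma_v)$ for the direction of $v$, we have

$$\Delta\equiv\sum_vh_v(p_v\cdot\xi).\tag{5}$$

Let $\kappa_{v,k}$ be the signed cumulant, or difference of cumulants, of order $k$ that corresponds to $h_v$. For almost all coefficients, the $p_v$ span distinct lines.

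Call a confounder *$\gamma$-only* if its only change is in $\gamma_j$, and let $m_\gamma$ be the number of these. Counting source by source, the number of vertices is

$$N=|\mathcal F|+m_\alpha+m_\gamma-m_3=s^*+m_\gamma\le2|\mathcal F|.\tag{6}$$

Every confounder vertex $v$ has a *private coefficient*, meaning a free coefficient that occurs in $p_v$ and in no other vertex. If its confounder has $\alpha_j\in\mathcal F$ and $\gamma_j\notin\mathcal F$, we take $\alpha_v$. Otherwise we take $\gamma_v$.

*Proof of Theorem 4.* In our coordinates all slopes are reduced by $\beta$, and $\Delta_k=\sum_v\kappa_{v,k}(p_v\cdot\xi)^k$ with every $\kappa_{v,k}\neq0$. Any $k+1$ pairwise nonproportional binary linear forms have linearly independent $k$-th powers, by the Vandermonde determinant. Since $2N\le k+1$, this decomposition is the unique shortest one. Thus $q_v=\pm\tau_vp_v$ with $\tau_v=|\kappa_{v,k}|^{1/k}$, and the listed slopes are

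$$\frac{\tau_v\gamma_v\pm\tau_w\gamma_w}{\tau_v\alpha_v\pm\tau_w\alpha_w}.$$

Each of the $m_\alpha\ge2$ confounders whose only change is in $\alpha_j$ contributes the slope $0$. It suffices to show that the slopes that are not identically zero are distinct rational functions of the free coefficients.

Such a slope depends on the private coefficient of each confounder vertex in $\{v,w\}$, and on no other private coefficient. Two equal slopes therefore involve the same confounder vertices. The two slopes of one pair differ, because $p_v$ and $p_w$ are linearly independent. The only remaining possibility is that the pairs are $\{v,t\}$ and $\{v,y\}$. But the first slope vanishes at $\gamma_v=0$ and the second does not. ∎

### A.5 Proof of Theorem 1

Let $K$ be the field of real numbers that are algebraic over the field generated by the cumulants of the affected sources. It is countable, and every real number outside $K$ is transcendental over $K$.

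We assume that the vector $\theta$ of free coefficients is algebraically independent over $K$. This excludes a countable union of hypersurfaces, which is a null set. Every pair of environments then has the same change set $\mathcal F$. By Assumption 2 and Marcinkiewicz's theorem, every vertex has $\kappa_{v,k}\ne0$ for infinitely many $k$.

Fix $z$ and a pair of environments. Consider a tree on a subset of the vertices. Label each edge $\{v,w\}$ by a form $L\in\{A,C\}$ that vanishes at neither $p_v$ nor $p_w$. The equations

$$u_v/u_w=L(p_v)/L(p_w)\tag{7}$$

define nonzero weights $u_v$, up to a common factor. We call the labelled tree *balanced* if

$$\sum_{v}\kappa_{v,k}\,u_v^k=0\qquad\text{for all }k>3N,\tag{8}$$

where the sum runs over its vertices.

**Lemma 2.** *If a competitor in $\mathcal B$ has effect $\beta+z$ and $f\le N$ changes between the two environments, then there are at least $N-f$ vertex-disjoint balanced trees.*

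*Proof.* We build a multigraph whose nodes are lines, identifying each true vertex with its line.

Suppose a competitor's confounder has exactly one change and has linearly independent directions in the two environments. Join their lines by an edge. The change is then in a coefficient. Label the edge by the form $L\in\{A,C\}$ that returns the unchanged coefficient. This form takes the same value at both directions. The value is nonzero, since the directions span $\mathbb R^2$.

Every other affected source of the competitor contributes to $\Delta$ along at most as many lines as it has changes. Mark those lines. The nodes are the true vertices, the endpoints of edges and the marked lines. There are at most $3N$ nodes, and

$$f\ge\#\text{edges}+\#\text{marked lines}.$$

A connected component with $q$ nodes has at least $q-1$ edges. So its edges and marks together number at least its true vertices, with one exception. The exception is an unmarked tree consisting entirely of true vertices, where the count falls short by exactly one. There are therefore at least $N-f$ such trees.

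We show that each of them is balanced. For an edge $e$, let $L_e$ be its label, $\lambda_e\ne0$ the common value of $L_e$, and $\tilde\psi_e$ the log characteristic function of its source. At an endpoint $v$, the direction of that source is $(\lambda_e/L_e(p_v))\,p_v$. Compare (5) with the competitor's expansion of $\Delta$. By Lemma 1, up to a polynomial of degree at most $3N$,

$$h_v(x)=\sum_{e\ni v}\pm\tilde\psi_e\big(\lambda_ex/L_e(p_v)\big),$$

where each edge has opposite signs at its two endpoints.

Substitute $x=u_v\tau$ and sum over the tree. By (7), the two terms of every edge cancel. Hence $\sum_vh_v(u_v\tau)$ is a polynomial of degree at most $3N$ near $0$. Differentiating $k>3N$ times at $0$ gives (8). ∎

A *derivation* is a $K$-linear map $D:\mathbb R\to\mathbb R$ satisfying the product rule. It vanishes on $K$. For any real numbers that are algebraically independent over $K$, there is a derivation taking prescribed values at them [Lang, 2002, Chapter VIII, §5].

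**Lemma 3.** *Let $u_1,\dots,u_r$ be nonzero reals with $u_a/u_b\notin K$ for $a\neq b$. Then $u_1^k,\dots,u_r^k$ are linearly independent over $K$ for all large $k$.*

*Proof.* Each ratio $u_a/u_b$ is transcendental over $K$, so the derivations vanishing at it form a proper real subspace. Finitely many proper subspaces do not cover a real vector space. Hence there is a derivation $D$ for which the numbers $\mu_a=Du_a/u_a$ are distinct.

By induction on $q$, the quantity $D^q(u_a^k)/u_a^k$ is a polynomial in $k$ of degree at most $q$, with coefficient $\mu_a^q$ at $k^q$. Form the matrix of these quantities for $0\le q<r$ and $1\le a\le r$. Its determinant is a polynomial in $k$. The coefficient at $k^{r(r-1)/2}$ is the Vandermonde determinant of the $\mu_a$, which is nonzero. So the matrix is invertible for large $k$. A $K$-linear relation among the $u_a^k$ is preserved by $D$ and would lie in its kernel. ∎

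For each confounder vertex $v$, fix a derivation $D_v$ that equals $1$ at the private coefficient of $v$ and $0$ at all other free coefficients. Call a balanced tree *exceptional* if it does not contain both vertices of any $\gamma$-only confounder.

**Lemma 4.** *Let $z\neq0$. Every exceptional tree contains a set $X$ of at least two vertices, with $C(p_x)\ne0$ for $x\in X$, such that:*

*(i) $Dz=0$ for every derivation $D$ with $D\alpha_x=0$ for all $x$ in the tree and $D\gamma_x=0$ for all $x\in X$;*

*(ii) $D_xz\neq0$ for every confounder vertex $x\in X$.*

*Proof.* **Step 1: choosing a path.** Partition the vertices of the tree into classes by the relation $u_v/u_w\in K$. By Lemma 3, for all large $k$, identity (8) holds within each class separately. Since each vertex has infinitely many nonzero $\kappa_{v,k}$, no class is a singleton.

Call $\{v,w\}$ *trivial* if $v,w$ are the two vertices of a confounder with $\alpha_j\notin\mathcal F$, and $u_v=u_w$. Suppose a class consisted of one trivial pair. Then $\kappa_k(\epsilon_j^{(1)})=\kappa_k(\epsilon_j^{(2)})$ for all large $k$. By Assumption 2, that confounder would be $\gamma$-only, which is excluded. A class with three or more vertices contains vertices of different sources.

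So there is a nontrivial pair $v\ne w$ with $u_v/u_w\in K$. Multiplying (7) along the path from $v$ to $w$ gives

$$u_v/u_w=\prod_x\alpha_x^{a_x}(\gamma_x-z\alpha_x)^{c_x}\in K.\tag{9}$$

At an endpoint, $(a_x,c_x)$ is $\pm(1,0)$ or $\pm(0,1)$. At an interior vertex it is $(0,0)$ or $\pm(1,-1)$. Every factor with a nonzero exponent is nonzero, and $\sum_xc_x=0$. Terms with a zero exponent are omitted throughout.

Put $X=\{x:c_x\neq0\}$. If $X$ were empty, (9) would read $u_v/u_w=\alpha_v/\alpha_w\in K$. Each nonzero $\alpha_x$ is a free coefficient, except that $\alpha_t=1$. By algebraic independence, $\alpha_v$ and $\alpha_w$ would be the same free coefficient, and the pair would be trivial. So $X$ is nonempty, and $\sum_xc_x=0$ gives $|X|\ge2$.

**Step 2: differentiating.** For any derivation $D$, the logarithmic derivative of (9) gives $\zeta\,Dz=\eta(D)$, where

$$\zeta=\sum_{x\in X}\frac{c_x\alpha_x}{\gamma_x-z\alpha_x},\qquad
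\eta(D)=\sum_xa_x\frac{D\alpha_x}{\alpha_x}+\sum_{x\in X}c_x\frac{D\gamma_x-zD\alpha_x}{\gamma_x-z\alpha_x}.$$

Let $x\in X$ be a confounder vertex. If its private coefficient is $\gamma_x$, then $\eta(D_x)=c_x/(\gamma_x-z\alpha_x)$. If it is $\alpha_x$, then

$$\eta(D_x)=\frac{-c_xz}{\gamma_x-z\alpha_x}\quad\text{if }a_x=0,\qquad
\eta(D_x)=\frac{-c_x\gamma_x}{\alpha_x(\gamma_x-z\alpha_x)}\quad\text{if }a_x=-c_x .$$

All three values are nonzero, because $z\ne0$. This proves (ii). It also shows that $\zeta\ne0$ whenever $X$ contains a confounder vertex. Otherwise $X=\{t,y\}$, and $\zeta=-c_t/z\neq0$. Under the hypothesis of (i) we have $\eta(D)=0$, and hence $Dz=0$. ∎

We now complete the proof of the theorem. Proposition 5 gives the upper bounds.

Suppose a competitor has $z\neq0$ and at most $s^*-r$ changes, where $r\ge1$. By Lemma 2 and (6), each pair of environments has at least $m_\gamma+r$ disjoint balanced trees. At most $m_\gamma$ of them contain both vertices of a $\gamma$-only confounder. Therefore

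$$\text{each pair of environments has at least } r \text{ disjoint exceptional trees.}\tag{10}$$

**Part (a).** Take a competitor in $\mathcal L$ with $z\ne0$. By Proposition 3, $\beta+z\in\bigcap_iS^{(i)}$. By algebraic independence, the ratios $\gamma_j^{(i)}/\alpha_j^{(i)}$ in different environments agree only for the same confounder with both coefficients fixed. So $z=\gamma_j/\alpha_j$ for some $j\in Q$.

Suppose the competitor has fewer than $s^*$ changes. By (10), there is an exceptional tree. Let $D$ equal $1$ at $\gamma_j$ and $0$ at all other free coefficients. Since $C(\alpha_j,\gamma_j)=0$, confounder $j$ has no vertex in $X$. Lemma 4(i) therefore gives $Dz=0$. But $Dz=1/\alpha_j$, a contradiction.

**Part (b), lower bound.** Suppose $z\neq0$ admits two disjoint exceptional trees. Their sets $X$ are disjoint and have at least two elements each, so one of them contains a confounder vertex $x$. Lemma 4(ii) for that tree gives $D_xz\ne0$. The private coefficient of $x$ does not occur in the other tree, so Lemma 4(i) gives $D_xz=0$. This contradiction and (10) show that $c_{\mathcal B}(\beta+z)\ge s^*-1$.

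**Part (b), finiteness.** Let $E=\{b\neq\beta:c_{\mathcal B}(b)=s^*-1\}$. By (10), each $\beta+z\in E$ admits an exceptional tree.

Any $z\ne0$ that admits an exceptional tree is algebraic over $K(\theta)$. Otherwise some derivation would vanish on $\theta$ and have $Dz=1$, contrary to Lemma 4(i). So there are only countably many such $z$.

There are finitely many trees with edges labelled by the symbols $A$ and $C$. For each one, the weights are rational functions of $z$. The set of $z$ for which it is balanced is therefore finite or cofinite. For a tree that does not contain both vertices of a $\gamma$-only confounder, this set is countable, hence finite. Thus $E$ is finite.

**Part (b), three or more environments.** Let $n\ge3$ and $\beta+z\in E$. By (10), every pair of environments has an exceptional tree. Take the set $X$ for the pair $\{1,2\}$.

Suppose $X$ contains a vertex $x=(j,i)$ of a confounder with a changing coefficient. Then $D_xz\neq0$ by Lemma 4(ii). The private coefficient of $x$ belongs to environment $i$ alone. Lemma 4(i) for a pair that omits $i$ thus gives $D_xz=0$, a contradiction.

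So every vertex of $X$ belongs to a source that changes only through its noise. Since $|X|\ge2$, there are at least two such sources. If there is at most one, $E$ is empty. ∎
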